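# Byzantine Machine Learning at the Minimax Rate by Trust-Matrix Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD with $n$ honest workers enjoys an $n$-fold speedup. The known guarantees for its Byzantine resilient variants lose this speedup once a constant fraction of the workers misbehave. We show that the loss can be avoided.

We present *TRAM (TRust-matrix Averaging of Minibatches)*, a polynomial-time algorithm that controls the *total* aggregation error of an execution instead of the error of each step. Consider an $L$-smooth non-convex loss with initial gap $\Delta$, gradient variance $\sigma^2$, and any number $f<n/2$ of Byzantine workers. After $T\ge \log^2\frac{n}{n-2f}$ steps, TRAM has expected squared gradient norm

$$\mathcal O\left(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\sigma^2}{T}\log\frac{n}{n-2f}\right).$$

The leading term does not depend on $f$, even when $n=2f+1$. We also prove a matching lower bound for all algorithms, which determines the minimax rate up to a universal constant.

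## 1 Introduction

In the parameter server architecture, $n$ workers compute stochastic gradients of a loss $Q$ and a server combines them. Averaging divides the variance by $n$, but a single *Byzantine* worker can set the average to any value. Robust methods therefore use other aggregation rules, and pay for it in convergence speed.

Farhadkhani et al. (2022) quantified this price assuming only smoothness and bounded variance. Their framework, RESAM, applies a resilient averaging rule to the workers' momentums. For every $f<n/2$, their main theorem gives, up to lower-order terms,

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\in\mathcal O\left(\sqrt{\frac{L\Delta\sigma^2}{T}\left(\frac1n+\kappa\right)}\right),\tag{1}$$

with $\kappa$ of order $f^2/n$ for the best rule. Other rules and analyses achieve $\kappa$ of order $f/n$ when $f/n$ is bounded away from their breakdown point (Karimireddy et al., 2021; 2022; Allouah et al., 2023). Shi et al. (2025) proved that (1) is tight for methods built on a black-box robust aggregator with coefficient $\kappa$.

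For $f=n/10$, none of these bounds is of better order than that of SGD on one honest machine. We ask whether this is a limit of the problem or of the methods.

### 1.1 Our Contributions

We show that it is a limit of the methods. Our algorithm **TRAM** needs the same two assumptions as RESAM and has two components.

(a) *Trust-matrix averaging.* The server maintains a positive definite matrix indexed by groups of workers. The matrix determines the weights of an average, and tells the server when to skip an update.

(b) *Restart and validation.* The first component succeeds with constant probability. A median test turns this into a guarantee in expectation.

**Byzantine resilience.** Write $\ell:=\log\frac{n}{n-2f}$. This quantity is of order $f/n$ when $f\le n/3$, and never exceeds $\log n$.

(a) We replace the term $\sqrt{\kappa L\Delta\sigma^2/T}$ of (1) by $\ell\sigma^2/T$ (Theorem 1). For large $T$, the rate is thus that of SGD with $n$ honest workers.

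(b) We prove that no algorithm does better (Theorem 2). The two bounds match in $n,f,T,L,\Delta$ and $\sigma$, with no logarithmic gap.

**Technical significance.** The server never observes its aggregation error. We design an update of the trust matrix under which a large error nevertheless decreases a log-determinant Lyapunov function. The errors of the whole execution are then charged to one initial budget.

**Scope.** The result concerns rates. Our universal constants are very large, and we make no claim about practical performance.

### 1.2 Closely Related Work

**Earlier lower bounds.** Karimireddy et al. (2021) argued, by analogy with robust mean estimation, that the term $f/n$ in (1) cannot be improved. The lower bound of Shi et al. (2025) assumes that the server sees the messages only through a worst-case robust aggregator. The lower bounds of Ruan et al. (2026) also concern aggregator-based methods. TRAM lies outside these classes, since it accumulates inner products between the messages of identified workers.

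**Filtering over time.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) discard workers whose cumulative statistics are abnormal, and our deactivation rule borrows this idea. The latter paper obtains $\kappa=(f/n)^2$ up to logarithms, assuming bounded noise and a Lipschitz Hessian. There too, $f$ remains in the leading term.

**Online robust mean estimation.** The idea of bounding the total error over many rounds is due to Kane et al. (2024), who name federated learning as a motivation. Their efficient filter needs a small corrupted fraction and loses a factor logarithmic in the number of rounds. It also needs a stability condition, which holds for i.i.d. trajectories when the number of sources is polynomial in the total dimension. Their estimators without the logarithm use exponentially many sources. Here the query points are adaptive, $n$ is unrelated to the dimension, and $f$ may be close to $n/2$. Our estimator and its analysis are different.

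### 1.3 Paper Outline

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses further sources and limitations. Appendix A lays out the proof of Theorem 1, Appendix B completes it, and Appendix C proves Theorem 2.

## 2 Problem Statement

A trusted server and $n$ workers seek a critical point of a differentiable function $Q:\mathbb R^d\to\mathbb R$. They start from a point $\theta_1$ with $Q(\theta_1)-\inf Q\le\Delta$, where $\Delta>0$. Logarithms are natural unless a base is shown.

### 2.1 Distributed Stochastic Gradients

In each *step*, the server broadcasts a point $\theta$ of its choice. Every honest worker returns $\nabla Q(\theta)$ plus a fresh independent copy of a noise vector $U(\theta)$. After at most $T$ steps the server outputs $\widehat\theta$. Each worker thus computes at most $T$ stochastic gradients, as in RESAM.

### 2.2 Classical Assumptions

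**Assumption 1** (Smoothness). The map $\nabla Q$ is $L$-Lipschitz, with $L>0$.

**Assumption 2** (Bounded variance). For every $\theta$, $\mathbb E\,U(\theta)=0$ and $\mathbb E\|U(\theta)\|^2\le\sigma^2$.

Assumption 1 implies $\|\nabla Q(\theta_1)\|^2\le 2L\Delta$. Like the learning rate in the theorem of Farhadkhani et al. (2022), our parameters depend on $n,f,T,L,\Delta$ and $\sigma$.

### 2.3 Byzantine Resilience

An unknown set of at most $f<n/2$ workers, fixed before the execution, is Byzantine. These workers may collude and send any vectors. They know $Q$, the algorithm, the entire past including the server's coins, and the honest messages of the current step. They cannot foresee future randomness.

**Definition 1** (Farhadkhani et al., 2022). An algorithm is *$(f,\epsilon)$-resilient* if $\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\epsilon$ against every such adversary.

## 3 TRust-matrix Averaging of Minibatches

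The server forms $m:=\min\{n,4f+1\}$ disjoint *groups* of $h:=\lfloor n/m\rfloor$ workers, and ignores any leftover workers. A group is *honest* if all its members are, and *corrupted* otherwise. At most $f<m/2$ groups are corrupted.

To *query $\theta$ with batch size $b$*, the server broadcasts $\theta$ for $b$ steps. The *report* of a group is the average of its $hb$ messages.

### 3.1 The Trust Matrix

Consider $N$ groups labelled $1,\dots,N$. Let $H$ be the set of honest ones, and let $\eta:=\mathbf 1_H/\sqrt{|H|}\in\mathbb R^N$. The *trust matrix* $C\succ0$ is the server's substitute for the unknown matrix $\eta\eta^\top$. The server also holds a unit vector $u$, the *hint*, which should be correlated with $\eta$.

Groups can be deactivated. Let $\Pi$ be the diagonal projection onto the active ones, and let $\bar C:=\Pi C\Pi$. When $u^\top\bar Cu>0$, define

$$v:=\frac{\bar Cu}{\sqrt{u^\top\bar Cu}},\qquad S:=\bar C-vv^\top,\qquad M:=\tfrac45\,vv^\top-S.\tag{2}$$

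Given reports $x_1,\dots,x_N\in\mathbb R^d$, define

$$R:=\frac{\sum_i v_i^2x_i}{\|v\|^2},\qquad Y_{ij}:=\langle x_i-R,\,x_j-R\rangle,\qquad D:=\sum_{i,j}(\bar C_{ij})^2\,Y_{ij}.\tag{3}$$

We call $R$ the *aggregate* and $D$ the *disagreement*.

**Sanity check.** If $\bar C=\eta\eta^\top$, then $R$ is the mean of the honest reports and $D=0$.

### 3.2 Learning the Trust Matrix

For a target accuracy $\epsilon$, set $c:=10^{-3}$, $\tau:=\epsilon/4$ and

$$N:=\min\left\{m,\left\lceil\tfrac{L\Delta}{\epsilon}\right\rceil\right\},\quad K:=10^8\left\lceil\tfrac{L\Delta}{\epsilon}\right\rceil,\quad b:=1+\left\lfloor\tfrac{10^{11}\sigma^2}{hN\tau}\right\rfloor,\quad \Lambda:=4\cdot10^{-5}K\tau.\tag{4}$$

We write $\circ$ for the entrywise product of matrices.

> **Algorithm 1: $\mathrm{Run}(u,a,r)$, where $(a,r)$ is $(0.5,\,0.15)$ or $(0.65,\,0.35)$**
>
> **Initialization:** $\theta=\theta_1$ and $C=I/N$. Every group is active and has *charge* $0$.
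>
> **Body:** In each *round* $k=1,\dots,K$, execute the first case that applies, then set $C\leftarrow(C^{-1}-cG)^{-1}$.
>
> 1. If $\operatorname{tr}C>2$, set $G=-I/\operatorname{tr}C$.
> 2. If $u^\top\bar Cu<a-0.03$, set $G=\Pi uu^\top\Pi$.
> 3. If $q^\top\bar Cq>r+0.03$ for some unit vector $q\perp u$, *record* a maximizing such vector $q_k$ and set $G=-\Pi q_kq_k^\top\Pi$.
> 4. Otherwise, query $\theta$ with batch size $b$, and add $\bar C_{ii}\|x_i-x_1\|^2$ to the charge of each group $i$.
>    - (a) If some active groups have charge above $\Lambda$, deactivate them and set $G=0$.
>    - (b) If not, set $G=(M\circ Y)/(D+\tau)$. If moreover $D\le\tau$, *accept* the round and set $\theta\leftarrow\theta-R/L$.
>
> **Output:** the point queried in a uniformly random accepted round, or $\theta_1$ if there is none.

Cases 1–3 need no communication. Apart from forming the reports, a round costs $\mathcal O(N^2d)$ arithmetic operations and a constant number of $N\times N$ inversions and eigendecompositions.

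### 3.3 Skeleton of the Full Algorithm

The first run uses the uniform hint. When close to half of the groups are corrupted, this hint may be too weak. We will show that the recorded vectors then provide a better one.

> **Algorithm 2: TRAM with input $\epsilon_0>0$**
>
> **Body:** In each *stage* $j=1,\dots,J:=\lfloor\sqrt{2L\Delta/\epsilon_0}\rfloor$, use (4) with $\epsilon=j^2\epsilon_0$.
>
> 1. **Trial.** Draw $N$ of the $m$ groups uniformly without replacement, labelled in the order drawn. Execute $\mathrm{Run}(u_0,0.5,0.15)$ with $u_0=\mathbf 1/\sqrt N$, then toss a fair coin.
>    - On heads, the *candidate* is the output of this run.
>    - On tails, draw a uniform round $k\in\{1,\dots,K\}$ and a uniform sign. If no $q_k$ was recorded, the candidate is $\theta_1$. Otherwise it is the output of $\mathrm{Run}(u_1,0.65,0.35)$ on the same groups, where $u_1=(\sqrt{0.5}\,u_0\pm\sqrt{0.15}\,q_k)/\sqrt{0.65}$.
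> 2. **Test.** Let $\nu$ be the least odd integer that is at least $3+\log_2\frac{m}{m-2f}$. Query the candidate $\nu$ times with batch size $1+\lfloor48\sigma^2/(h\epsilon)\rfloor$. For each of the $m$ groups, take the median of the norms of its $\nu$ reports. Let $\widehat g$ be a median of these $m$ numbers. If $\widehat g\le2\sqrt\epsilon$, output the candidate and stop.
>
> **Output** $\theta_1$ if no candidate passes.

## 4 Optimal Convergence Theorem

### 4.1 Formal Statements

Recall that $\ell=\log\frac{n}{n-2f}$, and define

$$\epsilon^\star:=\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\ell\sigma^2}{T}.$$

**Theorem 1.** *There are universal constants $c_0,c_1$ with the following property. Let Assumptions 1 and 2 hold, let $f<n/2$, and let $T\ge\max\{1,\ell^2\}$. Then Algorithm 2 with $\epsilon_0=c_0\epsilon^\star$ always stops within $T$ steps, and*

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\le c_1\epsilon^\star.$$

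*Idea of the proof.* Our Lyapunov function is the log-determinant divergence between $C$ and a regularized version $C^\star$ of $\eta\eta^\top$. To first order, a round changes it by $c\operatorname{tr}(GC)-c\operatorname{tr}(GC^\star)$. In Case 4(b), both terms have the right sign.

(a) The first is at most a negative multiple of $D/(D+\tau)$. Hence few rounds are rejected.

(b) Up to noise terms, the second is at most a negative multiple of $\|R-\nabla Q(\theta)\|^2/(D+\tau)$. Hence the accepted rounds have small total error.

The divergence starts at $\mathcal O(N)$, and $K$ is much larger than $N$. As a result, the average squared error is of the same order as if all $N$ groups were honest. The full proof is in Appendices A and B.

**Theorem 2.** *There is a universal constant $c_2>0$ with the following property. Fix $f<n/2$, $T\ge1$, $L,\Delta>0$ and $\sigma\ge0$. For every randomized $T$-step algorithm, there are a dimension $d$, an instance of the problem of Section 2, and an adversary such that*

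$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\ge c_2\min\{L\Delta,\epsilon^\star\}.$$

The first two terms of $\epsilon^\star$ come from known lower bounds without faults. We prove the third. Since returning $\theta_1$ achieves $2L\Delta$, the two theorems give the following.

**Corollary 1.** *For $f<n/2$ and $T\ge\max\{1,\ell^2\}$, the best dimension-free $\epsilon$ for which $(f,\epsilon)$-resilience is achievable in $T$ steps is $\Theta(\min\{L\Delta,\epsilon^\star\})$. If also $T\ge n\ell^2\sigma^2/(L\Delta)$, it is within a universal constant of its value for $f=0$.*

### 4.2 Analysis & Discussion

**Comparison of convergence rates.** Without faults, a small accuracy $\epsilon$ requires $\Theta\big(L\Delta/\epsilon+L\Delta\sigma^2/(n\epsilon^2)\big)$ steps. Table 1 lists the leading additional term caused by Byzantine workers.

| Method | Additional steps | Conditions |
|---|---|---|
| RESAM with its best rule | $\frac{f^2}{n}\cdot\frac{L\Delta\sigma^2}{\epsilon^2}$ | $f<n/2$ |
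| Karimireddy et al. (2021; 2022), Allouah et al. (2023), Shi et al. (2025) | $\frac fn\cdot\frac{L\Delta\sigma^2}{\epsilon^2}$ | $f/n$ bounded away from the breakdown point |
| Allen-Zhu et al. (2021), up to logarithms | $\frac{f^2}{n^2}\cdot\frac{\Delta}{\epsilon^2}$ | bounded noise and Lipschitz Hessian, with all such constants set to 1 |
| **TRAM**, and the lower bound | $\ell\cdot\frac{\sigma^2}{\epsilon}$ | $f<n/2$, $T\ge\ell^2$ |

*Table 1. The cost of Byzantine workers.*

**Impact of the fraction of Byzantine workers.** For a fixed fraction $f/n>0$ and small $\epsilon$, TRAM saves a factor of order $n$ in the number of steps over every other row. Near $n/2$, the coefficient of a robust aggregator is at least $f/(n-2f)$ (Allouah et al., 2023), whereas $\ell$ grows only logarithmically.

**The condition on $T$.** It always holds when $T\ge\log^2n$. Some such condition is needed, because Proposition 1 in Appendix C gives a lower bound exponential in $\ell/T$. We do not determine the rate for $T<\ell^2$.

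## 5 Additional Related Work & Discussion

**Origins of the tools.** Grouping workers goes back to Chen et al. (2017); see also the bucketing of Karimireddy et al. (2022). Detecting a biased mean through second moments is the principle of Diakonikolas et al. (2016) and Lai et al. (2016). Lemma 1 is the standard inequality for mirror descent with a log-determinant regularizer, which Christiano (2014) used to learn pairwise relations online. Producing candidates and then validating them follows Ghadimi and Lan (2013) and Charikar et al. (2017). Our test is a median-of-means estimator (Nemirovski and Yudin, 1983). To our knowledge, the rule (2)–(3), its update, and Lemmas 2–4 are new.

**Estimation near the breakdown point.** The factor $\log\frac{1}{1-2f/n}$ also governs robust Gaussian mean estimation as $f/n\to1/2$ (Chen et al., 2024; Peng and Neykov, 2026). It appears here under bounded variance alone because each honest worker supplies many samples.

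**Limitations.** The proof uses fixed Byzantine identities, identically distributed honest workers, and a valid upper bound on $\sigma$. It would be interesting to remove the need to know $\sigma$, to treat heterogeneous data, and to obtain moderate constants.

# Appendix

## A Skeleton of the Proof for Theorem 1

The analysis has four elements: the growth of the Lyapunov function, the effect of one query, the outcome of one run, and the outcome of one stage.

### A.1 Preliminary Notations

For symmetric matrices, write $\langle A,B\rangle:=\operatorname{tr}(AB)$ and $\|G\|_C:=\|C^{1/2}GC^{1/2}\|_F$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

$$P\succeq0\quad\Longrightarrow\quad\|P\|_C\le\langle P,C\rangle.\tag{5}$$

A run is *well started* if $|H|\ge N/2$, $1\in H$, and $\langle u,\eta\rangle^2\ge a$. A round is *revealing* if it records a vector with $\langle q_k,\eta\rangle^2>r$. The server cannot observe either property.

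In a round that reaches Case 4, let $\theta$ be the queried point. Define $e:=R-\nabla Q(\theta)$, $\xi_i:=x_i-\nabla Q(\theta)$, and

$$Z:=\sum_{i,j\in H}\bar C_{ij}\,\eta_i\eta_j\langle\xi_i,\xi_j\rangle,\qquad W:=\sum_{i=1}^N\bar C_{ii}\|x_i-x_1\|^2.$$

Both are non-negative. We set $Z=W=0$ in the other rounds, and add a subscript $k$ when the round matters.

Since Cases 1–3 did not apply, in Case 4 we have

$$\operatorname{tr}\bar C\le2,\qquad u^\top\bar Cu\ge a-0.03,\qquad \zeta^\top\bar C\zeta\le(r+0.03)\|\zeta\|^2\ \text{ for all }\zeta\perp u.\tag{6}$$

By (2), $\langle v,u\rangle^2=u^\top\bar Cu$ and $Su=0$. The Cauchy–Schwarz inequality for $\bar C$ gives $S\succeq0$.

### A.2 Growth of the Lyapunov Function

For $H\ne\emptyset$, let

$$C^\star:=\eta\eta^\top+\frac{I}{100N},\qquad V(C):=\operatorname{tr}(C^{-1}C^\star)-\log\det(C^{-1}C^\star)-N.$$

**Lemma 1.** *We have $V\ge0$ and $V(I/N)\le5N$. If $C\succ0$ and $\|G\|_C\le2$, then $C_+:=(C^{-1}-cG)^{-1}$ exists, is positive definite, and satisfies*

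$$V(C_+)-V(C)\le c\langle G,C-C^\star\rangle+c^2\|G\|_C^2.$$

### A.3 Effect of a Query

**Lemma 2.** *In Case 4(b), $\langle M\circ Y,C\rangle\le-D/10$ and $\|M\circ Y\|_C\le D$.*

Thus $\|G\|_C\le1$ in Case 4. By (5), $\|G\|_C\le2$ in Cases 1–3. Hence $C$ stays positive definite in every run, well started or not.

**Lemma 3.** *In Case 4(b) of a well-started run,*

$$\langle M\circ Y,C^\star\rangle\ge\frac{\|e\|^2}{200}-401Z-\frac WN.$$

### A.4 Outcome of a Run

**Lemma 4.** *Condition on the history before a well-started run. With probability at least $4/5$, one of the following holds.*

*(a) More than $K/1000$ rounds are revealing.*

*(b) At least $K/2$ rounds are accepted, and the average of $\|\nabla Q\|^2$ over their queried points is at most $\epsilon/2$.*

### A.5 Outcome of a Stage

**Lemma 5.** *Given any history before a stage, its candidate $\theta$ satisfies $\|\nabla Q(\theta)\|^2\le\epsilon$ with probability at least $2\cdot10^{-5}$.*

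**Lemma 6.** *Given any history before the test of a candidate $\theta$, we have $\mathbb E\big(\widehat g-\|\nabla Q(\theta)\|\big)^2\le\epsilon/2$.*

## B Proofs of Formal Statements

### B.1 Proof of Lemma 1

The eigenvalues $\lambda_i$ of $C^{-1}C^\star$ are positive, so $V(C)=\sum_i(\lambda_i-\log\lambda_i-1)\ge0$. For $C=I/N$, they sum to $1.01N$ and are all at least $1/100$. Therefore $V(I/N)\le(0.01+\log100)N\le5N$.

Let $X:=cC^{1/2}GC^{1/2}$, whose eigenvalues lie in $[-1/2,1/2]$. Then $C^{-1}-cG=C^{-1/2}(I-X)C^{-1/2}\succ0$, and

$$V(C_+)-V(C)=-c\langle G,C^\star\rangle-\log\det(I-X).$$

For $|x|\le1/2$ we have $-\log(1-x)\le x+x^2$. Hence

$$-\log\det(I-X)\le\operatorname{tr}X+\|X\|_F^2=c\langle G,C\rangle+c^2\|G\|_C^2.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Let $P_1:=(vv^\top)\circ Y$ and $P_2:=S\circ Y$, so that $M\circ Y=\frac45P_1-P_2$. Both are positive semidefinite by the Schur product theorem. Both vanish outside the active rows and columns, so $\langle P_j,C\rangle=\langle P_j,\bar C\rangle$.

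The choice of weights in $R$ gives

$$\langle P_1,vv^\top\rangle=\Big\|\sum_iv_i^2(x_i-R)\Big\|^2=0.$$

Put $D_1:=\langle P_1,S\rangle=\langle P_2,vv^\top\rangle\ge0$ and $D_2:=\langle P_2,S\rangle\ge0$. As $\bar C=vv^\top+S$,

$$\langle P_1,C\rangle=D_1,\qquad\langle P_2,C\rangle=D_1+D_2,\qquad D=\langle P_1+P_2,\bar C\rangle=2D_1+D_2.$$

Therefore $\langle M\circ Y,C\rangle=-D_1/5-D_2\le-D/10$. By (5) and the triangle inequality, $\|M\circ Y\|_C\le\frac45D_1+D_1+D_2\le D$. $\blacksquare$

### B.3 Proof of Lemma 3

**The honest direction.** Write $\eta=\langle u,\eta\rangle u+\zeta$ with $\zeta\perp u$, so that $\|\zeta\|^2\le1-a$. Put $y:=\langle u,\eta\rangle\langle v,u\rangle$ and $z:=\langle v,\zeta\rangle$. Since $Su=0$, we have $\eta^\top S\eta=\zeta^\top\bar C\zeta-z^2$. Hence

$$\eta^\top M\eta=\tfrac45(y+z)^2+z^2-\zeta^\top\bar C\zeta\ \ge\ \tfrac49y^2-\zeta^\top\bar C\zeta,$$

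where we minimized the first two terms over $z$. By (6),

$$\eta^\top M\eta\ge\tfrac49\,a(a-0.03)-(1-a)(r+0.03)\ge\tfrac1{100}.\tag{7}$$

Indeed, the middle expression exceeds $0.014$ for $(a,r)=(0.5,0.15)$, and exceeds $0.046$ for $(0.65,0.35)$.

**The rank-one part of $C^\star$.** For each coordinate $j\le d$, define $w^j\in\mathbb R^N$ by $w^j_i:=\eta_i[\xi_i]_j$. Then $Z=\sum_j(w^j)^\top\bar Cw^j$. Since $x_i-R=\xi_i-e$,

$$\eta^\top(M\circ Y)\eta=\sum_{j=1}^d\big(w^j-[e]_j\eta\big)^\top M\big(w^j-[e]_j\eta\big).$$

We have $-\bar C\preceq M\preceq\bar C$, so $|p^\top Mp'|^2\le(p^\top\bar Cp)(p'^\top\bar Cp')$ for all vectors $p,p'$. Also $\eta^\top\bar C\eta\le2$. Expanding, and using (7) and Cauchy–Schwarz over $j$, we get

$$\eta^\top(M\circ Y)\eta\ge\frac{\|e\|^2}{100}-2\|e\|\sqrt{2Z}-Z\ge\frac{\|e\|^2}{200}-401Z.\tag{8}$$

**The identity part of $C^\star$.** We have $\|v\|^2\ge\langle v,u\rangle^2\ge0.47$ and $v_i^2\le\bar C_{ii}$. By Jensen's inequality, $\|R-x_1\|^2\le W/0.47$. As $M_{ii}\ge-\bar C_{ii}$,

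$$\operatorname{tr}(M\circ Y)\ge-\sum_i\bar C_{ii}\|x_i-R\|^2\ge-2W-2\operatorname{tr}(\bar C)\|R-x_1\|^2\ge-11W.$$

Dividing by $100N$ and adding (8) proves the lemma. $\blacksquare$

### B.4 Proof of Lemma 4

**A good event.** Let $s^2:=10^{-11}N\tau$. By (4), $\sigma^2/(hb)\le s^2$ and $\Lambda=4\cdot10^6Ks^2/N$.

The history before a round determines $\theta$, $\bar C$, and whether Case 4 is reached. Given this history, the vectors $\xi_i$ for $i\in H$ are centered and uncorrelated, with $\mathbb E\|\xi_i\|^2\le s^2$. By (6),

$$\mathbb E Z_k\le 2s^2/|H|\le4s^2/N.$$

Since $1\in H$, the expected charge added to all honest groups in one round is at most $2\cdot2s^2=4s^2$. By Markov's inequality, with probability at least $4/5$,

$$\sum_kZ_k\le\frac{40Ks^2}{N}\quad\text{and the honest groups' final charges sum to at most }40Ks^2.\tag{9}$$

From now on, assume (9) and that at most $K/1000$ rounds are revealing. We derive (b) deterministically.

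**Deactivations.** At most $40Ks^2/\Lambda=10^{-5}N\le2\cdot10^{-5}|H|$ honest groups are ever deactivated. Thus $\|\eta-\Pi\eta\|\le1/200$ throughout the run, and every unit vector $p$ satisfies

$$\big|\langle p,\Pi\eta\rangle^2-\langle p,\eta\rangle^2\big|\le0.01.\tag{10}$$

Case 4(a) occurs at most $N$ times. Inactive groups receive no charge, and after a round of Case 4(b) every active group has charge at most $\Lambda$. So each group receives at most $\Lambda$ in total over the rounds of Case 4(b). Together with (9), this gives

$$\sum_{k\text{ in Case 4(b)}}\Big(401Z_k+\frac{W_k}{N}\Big)\le\frac{16040\,Ks^2}{N}+\Lambda\le5\cdot10^{-5}K\tau.\tag{11}$$

**Cases 1–3.** We bound $\langle G,C-C^\star\rangle$ using $\operatorname{tr}C^\star=1.01$ and (10).

- In Case 1, it equals $-1+1.01/\operatorname{tr}C\le-0.49$.
- In Case 2, it is at most $u^\top\bar Cu-\langle u,\Pi\eta\rangle^2\le(a-0.03)-(a-0.01)=-0.02$.
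- In Case 3, it is at most $\langle q_k,\Pi\eta\rangle^2+0.01-(r+0.03)\le\langle q_k,\eta\rangle^2-r-0.01$.

Moreover $c^2\|G\|_C^2\le0.004c$. By Lemma 1, a non-revealing round in these cases decreases $V$ by at least $0.006c\ge c/400$. A revealing round increases $V$ by at most $c$.

**Case 4.** In Case 4(a), $V$ does not change. In Case 4(b), Lemma 2 gives $\|G\|_C^2\le D/(D+\tau)$. By Lemmas 1–3,

$$V(C_+)-V(C)\le-c\,\frac{0.099D+\|e\|^2/200}{D+\tau}+\frac c\tau\Big(401Z+\frac WN\Big).$$

The first term on the right is at most $-c/400$ if $D>\tau$. It is at most $-c\|e\|^2/(400\tau)$ if $D\le\tau$.

**Summation.** Let $\mathcal A$ be the set of accepted rounds. Let $K'$ count the rounds that are not accepted, not revealing, and not in Case 4(a). Sum the bounds above and multiply by $400/c$. Using $V\ge0$, $V(I/N)\le5N$, (11), and $N\le10^{-8}K$, we obtain

$$K'+\frac1\tau\sum_{k\in\mathcal A}\|e_k\|^2\le2\cdot10^6N+\frac{400K}{1000}+0.02K\le0.44K.\tag{12}$$

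In particular, $|\mathcal A|\ge K-0.44K-K/1000-N\ge K/2$.

**Descent.** In an accepted round, Assumption 1 gives

$$Q(\theta-R/L)\le Q(\theta)-\frac{\langle\nabla Q(\theta),R\rangle}{L}+\frac{\|R\|^2}{2L}=Q(\theta)-\frac{\|\nabla Q(\theta)\|^2-\|e\|^2}{2L}.$$

The point does not move in the other rounds. Telescoping and using (12),

$$\frac1{|\mathcal A|}\sum_{k\in\mathcal A}\|\nabla Q(\theta_k)\|^2\le\frac{2L\Delta+0.44K\tau}{K/2}\le\frac\epsilon2.\qquad\blacksquare$$

### B.5 Proof of Lemma 5

**The first run.** Fewer than half of the $m$ groups are corrupted. Fix a permutation that swaps each corrupted group with a distinct honest one. It preserves the law of the sample, and maps every sample with a corrupted strict majority to one with an honest strict majority. Hence $\Pr(|H|\ge N/2)\ge1/2$.

Given such a set of groups, the first one drawn is honest with probability at least $1/2$. Also $\langle u_0,\eta\rangle=\sqrt{|H|/N}\ge\sqrt{0.5}$. So the first run is well started with probability at least $1/4$. By Lemma 4, with probability at least $1/5$ it is well started and satisfies (a) or (b).

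**If (b) holds.** The coin shows heads with probability $1/2$. By Markov's inequality, the output of the run satisfies $\|\nabla Q\|^2\le\epsilon$ with probability at least $1/2$. The trial therefore succeeds with probability at least $1/4$.

**If (a) holds.** With probability at least $\frac12\cdot10^{-3}\cdot\frac12$, the coin shows tails, round $k$ is revealing, and the sign is that of $\langle q_k,\eta\rangle$. The vector $u_1$ has unit norm because $q_k\perp u_0$, and in this event

$$\langle u_1,\eta\rangle\ge\frac{0.5+0.15}{\sqrt{0.65}}=\sqrt{0.65}.$$

So the second run is well started. It has no revealing round, since every unit vector $q\perp u_1$ satisfies $\langle q,\eta\rangle^2\le0.35$. By Lemma 4 and Markov's inequality, its output satisfies $\|\nabla Q\|^2\le\epsilon$ with probability at least $\frac45\cdot\frac12$. The trial therefore succeeds with probability at least $10^{-4}$.

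Overall, the success probability is at least $\frac15\cdot10^{-4}$. $\blacksquare$

### B.6 Proof of Lemma 6

In this proof, let $s^2:=\epsilon/48$. Say that a number is *$t$-far* if it differs from $\|\nabla Q(\theta)\|$ by more than $t$, and fix $t\ge4s$.

An honest report has variance at most $s^2$, so its norm is $t$-far with probability at most $s^2/t^2$. The median of an honest group is $t$-far only if at least half of its $\nu$ independent reports have $t$-far norms. This has probability at most $2^\nu(s^2/t^2)^{\nu/2}=(2s/t)^\nu$.

If $\widehat g$ is $t$-far, then so are at least $m/2$ group medians. At least $m/2-f$ of them belong to honest groups. By Markov's inequality and the choice of $\nu$,

$$\Pr(\widehat g\text{ is }t\text{-far})\le\frac{2m}{m-2f}\Big(\frac{2s}{t}\Big)^\nu\le2\Big(\frac{2s}{t}\Big)^3.$$

The mean squared error is thus at most

$$16s^2+\int_{4s}^\infty2t\cdot\frac{16s^3}{t^3}\,dt=24s^2=\frac\epsilon2.\qquad\blacksquare$$

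### B.7 Proof of Theorem 1

**Accuracy.** Condition on the history before stage $j$, and let $\theta$ be its candidate. If $\|\nabla Q(\theta)\|^2\le\epsilon$, then by Lemma 6 and Markov's inequality the test passes with probability at least $1/2$. By Lemma 5, the stage stops the algorithm with probability at least $p:=10^{-5}$.

Whenever the test passes, $\|\nabla Q(\theta)\|^2\le8\epsilon+2(\widehat g-\|\nabla Q(\theta)\|)^2$. Lemma 6 then gives

$$\mathbb E\big[\|\nabla Q(\theta)\|^2\,\mathbf 1_{\text{pass}}\big]\le9\epsilon=9j^2\epsilon_0.$$

If no test passes, the output satisfies $\|\nabla Q(\theta_1)\|^2\le2L\Delta<(J+1)^2\epsilon_0$. Therefore

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\le9\epsilon_0\sum_{j=1}^{J+1}j^2(1-p)^{j-1}\le\frac{18\,\epsilon_0}{p^3}.\tag{13}$$

**Number of steps.** Consider a stage with target $\epsilon\le2L\Delta$, and put $x:=L\Delta/\epsilon\ge1/2$. Then $\lceil x\rceil\le2x$ and $\lceil x\rceil/N\le1+2x/m$. Also $hm\ge n/2$. The trial therefore uses at most

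$$2Kb\in\mathcal O\Big(x+\frac{\sigma^2}{h\epsilon}+\frac{x\sigma^2}{n\epsilon}\Big)$$

steps. Since $\frac m{m-2f}\le\max\{2,e^\ell\}$, the test uses $\mathcal O\big((1+\ell)(1+\frac{\sigma^2}{h\epsilon})\big)$ steps.

We have $1/h\le\min\{1,(8f+2)/n\}$ and $2f/n\le\ell$, so $(1+\ell)/h\le2/n+5\ell$. As $1\le2x$, the whole stage uses

$$\mathcal O\Big(\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{\ell\sigma^2}{\epsilon}+\ell\Big)$$

steps. Now sum over $\epsilon=j^2\epsilon_0$ for $j\le J$. For a universal constant $c'\ge1$, the total is at most

$$c'\Big(\frac{L\Delta}{\epsilon_0}+\frac{L\Delta\sigma^2}{n\epsilon_0^2}+\frac{\ell\sigma^2}{\epsilon_0}+\ell\sqrt{\frac{L\Delta}{\epsilon_0}}\Big).$$

**Final step.** Let $\epsilon_0=c_0\epsilon^\star$ with $c_0:=(4c')^2$. By the definition of $\epsilon^\star$ and the condition $\ell\le\sqrt T$, each of the four terms in parentheses is at most $T/\sqrt{c_0}$. So the algorithm uses at most $T$ steps, and (13) proves the theorem with $c_1=18c_0/p^3$. $\blacksquare$

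## C Lower Bound (Proof of Theorem 2)

By translation, we may take $\theta_1=0$.

### C.1 The Fault-Free Terms

We use two published results about $L$-smooth functions with initial gap at most $\Delta$, in unrestricted dimension. The output of an algorithm counts as its last query. There are universal constants $c_3,c_4>0$ such that the following hold for all $0<\omega\le c_3\sqrt{L\Delta}$.

- (Carmon et al., 2020, Theorem 2.) Consider a randomized algorithm making fewer than $c_4L\Delta/\omega^2$ exact gradient queries. For some such function, its output has gradient norm above $\omega$ with probability at least $1/2$.
- (Arjevani et al., 2023, Theorem 3.) Consider a randomized algorithm making fewer than $c_4L\Delta\sigma^2/\omega^4$ stochastic gradient queries. For some such function and some unbiased oracle of variance at most $\sigma^2$, its output has expected gradient norm above $\omega$.

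Let all workers be honest. A $T$-step algorithm can then be simulated with $T+1$ queries when there is no noise, and with $nT+1$ queries in general. This gives the lower bounds

$$\Omega\Big(\frac{L\Delta}{T}\Big)\qquad\text{and}\qquad\Omega\Big(\min\Big\{L\Delta,\sqrt{\frac{L\Delta\sigma^2}{nT}}\Big\}\Big)\tag{14}$$

on the worst-case value of $\mathbb E\|\nabla Q(\widehat\theta)\|^2$.

### C.2 The Byzantine Term

We apply the classical two-point mixing argument of robust statistics to entire message sequences.

**Proposition 1.** *Let $1\le f<n/2$. For every $T$-step algorithm, there are a one-dimensional quadratic instance and an adversary such that*

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\ge\frac{\mu^2}{4},\qquad\text{where }\ \mu^2:=\min\big\{2L\Delta,\ \sigma^2\big(e^{\ell/(6T)}-1\big)\big\}.$$

*Proof.* Let $\rho:=e^{-\ell/3}\in(0,1)$ and $\beta:=(1-\rho)/2$. Define $p\in(0,1)$ by $(1-p)^T=2\rho/(1+\rho)$. This value is at most $\sqrt\rho$, so $p/(1-p)\ge e^{\ell/(6T)}-1$.

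**Two instances.** Let $Q_\pm(\theta):=\frac L2\theta^2\pm\mu\theta$. The initial gap is $\mu^2/(2L)\le\Delta$.

Under $Q_\pm$, an honest worker draws independent Bernoulli$(p)$ bits $B_1,\dots,B_T$. It answers the query $\theta$ of step $t$ with $L\theta\pm\mu B_t/p$. This answer is unbiased, and its variance is $\mu^2(1-p)/p\le\sigma^2$.

Before the execution, make each worker Byzantine independently with probability $\beta$. A Byzantine worker draws its bits conditioned on not all being zero, and answers with the opposite sign, $L\theta\mp\mu B_t/p$.

**Indistinguishability.** Each worker is described by its sequence of signed bits. Under either instance, this sequence is zero with probability $(1-\beta)(1-p)^T=\rho$. It is non-zero with positive sign with probability $\beta$, and non-zero with negative sign with probability $\beta$. The conditional law of the bits is the same for both signs.

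Let $n_+$ and $n_-$ count the non-zero sequences of each sign. Then $(\widehat\theta,n_+,n_-)$ has the same law under both instances. Under $Q_\pm$, the number of Byzantine workers is $n_\mp$.

**The number of faults.** Put $y:=n\rho(1-\rho^2)/2$. Since $n\rho^3=n-2f$, we have $f-n\beta=y$. Each $n_\pm$ is binomial with mean $n\beta$ and variance $y/(2\rho)$. By Chebyshev's inequality,

$$\Pr(n_\pm\ge f+1)\le\frac{y}{2\rho(y+1)^2}.$$

If $\rho\ge1/3$, this is at most $1/(8\rho)\le3/8$. If $\rho<1/3$, then because $n\rho^3\ge1$, it is at most $1/(2\rho y)\le\rho/(1-\rho^2)\le3/8$. So the event $E:=\{n_+\le f,\ n_-\le f\}$ has probability at least $1/4$.

**Conclusion.** Let $\epsilon$ be the largest value of $\mathbb E\|\nabla Q_\pm(\widehat\theta)\|^2$ over the two instances and all fixed Byzantine sets of size at most $f$ that follow the strategy above. Conditioning on the Byzantine set shows that $\mathbb E[(L\widehat\theta\pm\mu)^2\mathbf 1_E]\le\epsilon$ for each sign. Both expectations are under the same law, so

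$$2\epsilon\ge\mathbb E\Big[\big((L\widehat\theta+\mu)^2+(L\widehat\theta-\mu)^2\big)\mathbf 1_E\Big]\ge2\mu^2\Pr(E)\ge\frac{\mu^2}{2}.\qquad\blacksquare$$

### C.3 Combining the Bounds

Since $e^x-1\ge x$, Proposition 1 gives the lower bound $\Omega(\min\{L\Delta,\ell\sigma^2/T\})$. This bound also holds for $f=0$, where $\ell=0$. The largest of this bound and the two in (14) is $\Omega(\min\{L\Delta,\epsilon^\star\})$, which proves Theorem 2. $\blacksquare$
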